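# The Second Dahlquist Barrier for Backward Differentiation on Irregular Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Formulas that estimate a derivative from present and past values drive the backward differentiation (BDF) methods for stiff simulations. With equal steps, these methods cannot be A-stable beyond order two. We show that when the steps and orders may vary, the barrier is exactly three. There is an A-stable periodic schedule that uses only the usual formulas of orders three and four. If every order is at least four, no sequence of grids gives convergent approximations that stay bounded on the imaginary axis. For periodic schedules and a test equation with a time-dependent coefficient, the barrier returns to two. Finally, if the method may discard a stored value other than the oldest, then for every $k\ge4$ the formulas of order $k$ have an A-stable periodic schedule with $k$ stored values. Our grids come from limiting arguments and are extremely uneven. Whether BDF of order three alone can be A-stable is left open.

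*MSC2020 Subject Classification:* 65L06, 65L20, 65L04, 65D25.

## 1 Introduction

A stiff equation $y'=f(t,y)$ is commonly simulated by replacing the derivative with
$$y'(t)\approx\frac{y(t)-y(t-h)}{h}\qquad\text{(order one)}$$
or
$$y'(t)\approx\frac{3y(t)-4y(t-h)+y(t-2h)}{2h}\qquad\text{(order two)}$$
or
$$y'(t)\approx\frac{11y(t)-18y(t-h)+9y(t-2h)-2y(t-3h)}{6h}\qquad\text{(order three).}$$
The first two methods are A-stable: their solutions of $y'=zy$ stay bounded whenever $\operatorname{Re}z\le0$. The third makes some undamped oscillations grow exponentially. Dahlquist's second barrier [6] says that no linear multistep formula with a fixed step is A-stable beyond order two. It still governs the design of stiff solvers [9].

Formulas of this kind exist for arbitrarily spaced past nodes. Bard and Basyrov [1] found their coefficients, bounded their errors, and determined the sign of the error. Inside a simulation, however, each error is fed back into later steps, and so stability must be settled too. Dahlquist's theorem does not cover a formula that changes from step to step. We ask what replaces it, and obtain four answers.

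1. BDF steps of orders four and higher cannot be both convergent and uniformly bounded on the imaginary axis, on any sequence of grids (Theorem 1).
2. No periodic schedule of BDF steps of orders three and higher is stable for all equations $y'=z(t)y$ with $\operatorname{Re}z(t)\le0$ (Theorem 2).
3. Some periodic schedule of BDF steps of orders three and four is A-stable (Theorem 3).
4. If we may choose which stored value to discard, every order $k\ge4$ has an A-stable periodic schedule, with the storage and the work per step of ordinary BDF (Theorem 4).

Work on variable-step BDF has mostly sought conditions under which uneven steps preserve the stability of even ones [5, 10, 12]. Here uneven steps create stability. The closest precedent is the theory of cyclic methods, where specially designed formulas are used in rotation and can exceed order two [13]. We design no new formulas and choose only their nodes.

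The proof of Theorem 1 compares the solution with a Blaschke product. This idea underlies the rational Bernstein inequalities [3], and is related to the comparison theorems of Jeltsch and Nevanlinna [8]. Our constructions use the spline step of Loscalzo and Talbot [11] as one limiting case. The idea of computing polynomials in a few registers, by degenerating products of small matrices, comes from algebraic complexity [2, 4].

## 2 Initial Calculations

Let the nodes $t_n$ increase strictly. Step $n$ uses a *stencil* $S_n$, which is a set of $k_n$ earlier indices that includes $n-1$. Let $p_n$ be the polynomial of degree at most $k_n$ that takes the value $y_j$ at $t_j$ for $j\in S_n\cup\{n\}$. The new value $y_n$ is defined by
$$p_n'(t_n)=f(t_n,y_n).$$
We call $k_n$ the *order* of the step. It is a *BDF step* if $S_n=\{n-1,\dots,n-k_n\}$. Put
$$\omega_n(t)=\prod_{j\in S_n}(t-t_j),\qquad \frac1{\gamma_n}=\frac{\omega_n'(t_n)}{\omega_n(t_n)}=\sum_{j\in S_n}\frac1{t_n-t_j}.$$
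Then $0<\gamma_n\le t_n-t_{n-1}$, and the step has the form
$$y_n-\gamma_nf(t_n,y_n)=\sum_{j\in S_n}b_{nj}y_j,\tag{1}$$
where the real numbers $b_{nj}$ depend only on the nodes.

For the test equation $y'=zy$, define the *defect* of a polynomial $p$ to be $d=p'-zp$. Thus the defect of $p_n$ vanishes at $t_n$. If $p$ has degree at most $k_n$ and matches the values on $S_n$, then
$$p_n=p-\frac{d(t_n)}{(1-\gamma_nz)\,\omega_n'(t_n)}\;\omega_n.\tag{2}$$
This formula depends continuously on the old nodes, even when some of them merge.

### 2.1 Schedules and Stability

A *schedule* is a choice of nodes and stencils. It is *periodic* if $t_{n+J}=t_n+T$ and $S_{n+J}=S_n+J$ for some $J$ and $T$. Write $\mathbb H=\{z:\operatorname{Re}z\le0\}$.

A periodic schedule is *A-stable* if there is a constant $K$ such that its solutions of the test equation satisfy
$$|y_n|\le K\sup_{j\le0}|y_j|\qquad(n>0,\ z\in\mathbb H).$$
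It is *AN-stable* if this remains true when each step has its own coefficient $z_n\in\mathbb H$. The index at which we start does not matter, because $|1-\gamma_nz|\ge1$ on $\mathbb H$. By (1), every computed value tends to zero as $z\to\infty$. An A-stable schedule is therefore also L-stable.

A-stability turns a local error bound into a global one that does not depend on stiffness.

**Lemma 1.** *Take an A-stable periodic schedule with all orders at least $r$, and multiply its steps by $\tau>0$. Apply it to $u'=Au+g(t)$, where $A$ is a maximal dissipative operator on a Hilbert space and the solution $u$ is of class $C^{r+1}$. Then*
$$\|y_n-u(t_n)\|\le C\Big(\max_j\|y_j-u(t_j)\|+\tau^r\int_{t_*}^{t_n}\|u^{(r+1)}(t)\|\,dt\Big).$$
*Here $j$ runs over the starting nodes, $t_*$ is the earliest of them, and $C$ depends only on the schedule.*

*Proof.* Each formula is exact for polynomials of degree $r$. By Taylor's theorem, the residual of $u$ in (1) is at most $C\tau^r$ times the integral of $\|u^{(r+1)}\|$ over the span of the nodes involved. These spans have bounded overlap. The error is a sum of starting errors and residuals, each multiplied by a rational function of $\tau A$. A-stability bounds these functions uniformly on $\mathbb H$. Now apply von Neumann's inequality, $\|R(\tau A)\|\le\sup_{\mathbb H}|R|$. $\Box$

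### 2.2 The Sum of the $\gamma_n$

Suppose that step $n$ is a BDF step of order at least four, and put $a_j=t_n-t_{n-j}$. The Cauchy–Schwarz inequality gives
$$\Big(\frac{25}{12}\Big)^2=\Big(\sum_{j=1}^4\frac1j\Big)^2\le\Big(\sum_{j=1}^4\frac1{a_j}\Big)\Big(\sum_{j=1}^4\frac{a_j}{j^2}\Big)\le\frac1{\gamma_n}\sum_{j=1}^4\frac{t_n-t_{n-j}}{j^2}.$$
Over a finite grid of length $T$, or one period of length $T$, we have $\sum_n(t_n-t_{n-j})\le jT$. Hence, for BDF steps,
$$\sum_{n:\,k_n\ge4}\gamma_n\le\frac{12}{25}\,T.\tag{3}$$
For equal steps of order three, the corresponding ratio is $6/11$. The barrier falls between these two orders because
$$\frac{12}{25}<\frac12<\frac6{11}.$$

## 3 Explicit Formulas for Clusters of Steps

The numbers $1/\gamma_n$ are the possible poles of the computed solution as a function of $z$. We will show that very short steps can rewrite its numerator while keeping those poles. Fix one of the following two cases.

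- **Case I.** Here $k=4$ and $r=3$. The permitted steps are the BDF steps of orders three and four. Those of order four are called *ordinary*.
- **Case II.** Here $k\ge4$ and $r=k$. Every stencil has $k$ elements, and $S_{n+1}$ is obtained from $S_n$ by discarding one index and adding $n$. A step is *ordinary* if the discarded index is the oldest.

### 3.1 Some Useful Notation

A *jet* is a polynomial in $t$ of degree less than $k$. It is *regular* if its defect vanishes at $0$. For a regular jet we write
$$y=p(0),\qquad d(t)=e_1t+e_2t^2+\cdots.$$
The *special* jets are the regular jets
$$[y,u]=y\sum_{j<k}\frac{(zt)^j}{j!}+u\,t^{k-1}.$$

A *block* is a finite sequence of permitted steps $0<t_1<\dots<t_n=T$, started from $k$ nodes that have merged at $0$. In Case II its first stencil consists of those $k$ nodes. Its input is a jet, which supplies Hermite data at $0$. Its output is the Taylor polynomial of degree $k-1$ of $p_n(T+t)$, and this is a regular jet. We call $T$ the *duration*.

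By (2), the map from input to output is a matrix whose entries have the form
$$\frac{P(z)}{\prod_{j=1}^n(1-\gamma_jz)},\qquad \deg P\le n,\quad 0<\gamma_j\le T.\tag{4}$$
The Taylor polynomial of degree $r$ of $e^{zt}$ has defect $O(z^{r+1})$. Therefore every block satisfies
$$[1,0]\longmapsto e^{Tz}[1,0]+O(z^{r+1}).\tag{5}$$
If all its steps have order $k$, the error term is $O(z^{k+1})$.

Let $X(z)$ be a linear map defined on all jets, on the regular jets, or on the special jets. We call $X$ *attainable*, with *cost* $\ell$ and *duration* $T\ge0$, if there is a sequence of blocks such that:

- each block has at most $\ell$ steps;
- their durations tend to $T$;
- their maps tend to $X$ on its domain, locally uniformly for $z\in\mathbb H$.

The blocks must not depend on $z$. Along a subsequence the denominators in (4) converge, so the numerators converge too, and the convergence also holds in a disc around $0$. By a diagonal argument, a limit of attainable maps with bounded costs and convergent durations is attainable.

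A *joint* is a sequence of $k-1$ ordinary steps of lengths $\eta,\eta^k,\eta^{k^2},\dots$.

**Lemma 2.** *If a block is followed by a joint, the polynomial interpolating the last $k$ values, centered at the last node, tends to the output of the block as $\eta\to0$. A composition of two attainable maps is attainable whenever it is defined. Durations add, and costs add with an extra $k-1$.*

### 3.2 Three Moves

Take a block of duration $T$ and append ordinary steps whose lengths tend to zero. Suppose that $\mu$ nodes have accumulated at $T$, where $1\le\mu\le k-1$. The next node polynomial then tends to a polynomial $\Omega_\mu$ with $\mu$ roots at $T$ and its other roots to the left of $T$. Suppose also that the current polynomial tends to $p$, with defect $d$.

**Lemma 3.** *The next step can be chosen, with length tending to zero, so that the new polynomial tends to $p-c\,\Omega_\mu$, for any one of the following values of $c$:*

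- *(a) $c=0$;*
- *(b) $c=s\,d'(T)$, if $\mu\ge2$, $s\ge0$ and $s\,\Omega_\mu''(T)<1$;*
- *(c) $c=\lim_{t\to T}d(t)/\Omega_\mu'(t)$, if $\mu\ge2$ and $d$ vanishes to order at least $\mu-1$ at $T$ for all inputs and all $z$.*

*After move (c), the defect vanishes to order at least $\mu$.*

Lemmas 2 and 3 are proved in Appendix A. Since $k\ge4$, move (b) allows every $s\ge0$ when $\mu=k-1$. This is the step of the construction that fails for BDF of order three.

### 3.3 Polynomial Arithmetic in Zero Time

Define three maps on special jets by
$$U(P)[y,u]=[y+Pu,\,u],\qquad L(P)[y,u]=[y,\,u+Py],\qquad D(P)[y,u]=[y,\,Pu].$$
Call a real polynomial *admissible* if it is constant or all its nonreal roots have nonnegative real part.

**Lemma 4.** *The following maps are attainable with duration zero, by ordinary steps:*

- *(i) the reset $p\mapsto[p(0),0]$, on all jets;*
- *(ii) $U(P)$ and $L(z^{k+1}P)$, for every real polynomial $P(z)$;*
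- *(iii) $D(F)$, for every admissible polynomial $F(z)$.*

*Moreover, (iv) for any block and any real $\sigma$, the map that sends the input to*
$$[\,y,\ e_2+(z/k+\sigma)e_1\,]$$
*is attainable with the duration of the block. Here $y,e_1,e_2$ are taken from the output of the block.*

The restriction in (iii) turns out to be harmless.

**Lemma 5.** *If $P$ and $Y\ne0$ are coprime real polynomials, then some admissible polynomial is congruent to $P$ modulo $Y$.*

These two lemmas are proved in Appendices B and C.

### 3.4 Rewriting a Numerator

Feed $[1,0]$ into a block, and regard the resulting $y,e_1,e_2$ as rational functions of $z$. We call the block *good* if they have no common zero and, in Case I, one of $e_1,e_2$ vanishes to order exactly four at $z=0$.

**Lemma 6.** *Suppose that a good block has duration $T$, and that its $y$ has a pole of order $N$ at $1/\gamma$. Let $P$ be any real polynomial for which*
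$$R(z)=\frac{P(z)}{(1-\gamma z)^N}=e^{Tz}+O(z^{r+1}).$$
*Then $p\mapsto R(z)[p(0),0]$ is attainable on all jets, with duration $T$.*

*Proof.* Write $(y,e_1,e_2)=(Y,E_1,E_2)/q$ with the least common denominator $q$. The three numerators have no common root. By (5), both $E_1$ and $E_2$ are divisible by $z^{r+1}$. Put
$$E_2+(z/k+\sigma)E_1=z^{r+1}E.$$
For each root of $z^{k-r}Y$, at most one value of $\sigma$ makes $E$ vanish there. Choose a real $\sigma$ that avoids these values. By Lemma 5 there are an admissible $F$ and a real polynomial $G$ with
$$FE+Gz^{k-r}Y=1.$$

Apply the reset, and then the block as in Lemma 4(iv). For $p(0)=1$ this gives $[Y,z^{r+1}E]/q$. Applying $D(F)$ and then $L(z^{k+1}G)$ gives $[Y,z^{r+1}]/q$.

Now $Rq$ is a polynomial, and by (5) it is congruent to $Y$ modulo $z^{r+1}$. We finish by applying $U\big((Rq-Y)/z^{r+1}\big)$ and then $D(0)$. $\Box$

### 3.5 Supplying the Poles

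**Lemma 7.** *For infinitely many $N$ there is a good block of duration one whose $y$ has a pole of order $N$ at a point $1/\gamma$, where $N\gamma\to\theta$. In Case I, $\theta=6/11$ and all steps of the block have order three. In Case II, $\theta=1$.*

**Lemma 8.** *Fix $m\ge1$, and let $\gamma=\gamma(N)$ satisfy $N\gamma\to\theta>1/2$. For all large $N$ there are a real polynomial $P$ and a constant $c>0$ such that $R=P/(1-\gamma z)^N$ satisfies*
$$R(z)=e^z+O(z^{2m}),\qquad R(\infty)=0,\qquad |R(i\xi)|\le1-c\min(1,\xi^{2m})\quad(\xi\in\mathbb R).$$

The proofs are in Appendices D and E. We can now collect the construction in one place.

### 3.6 The Algorithm

**Input:** Case I, or Case II with some $k\ge4$.

**Output:** A sequence of periodic schedules of permitted steps.

1. Let $2m$ be the least even integer greater than $r$. Take a block from Lemma 7 with $N$ large, and take $R$ from Lemma 8.
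2. By Lemma 6, choose blocks $X_\nu$, of at most $\ell$ steps each, whose maps tend to $X:p\mapsto R(z)[p(0),0]$.
3. Let $Z$ be the block of $n=k(\ell+2k)$ ordinary steps of one small length $\delta$.
4. Let one period consist of $X_\nu$, a joint, $Z$, and another joint. In both joints use a parameter $\eta_\nu$ that tends to zero fast enough.

## 4 Stability Theorems

### 4.1 Barriers

**Theorem 1.** *Consider any sequence of finite grids on $[0,T]$, indexed by $\nu$. On each grid, take exact values $e^{zt_j}$ at the nodes in $[0,s_\nu]$, where $s_\nu\to0$. Continue with BDF steps of any orders $k_n\ge4$, and let $R_\nu(z)$ be the value computed at $T$. If $R_\nu(x)\to e^{Tx}$ for every $x<0$, then*
$$\sup_{\xi\in\mathbb R}|R_\nu(i\xi)|\to\infty.$$
*In particular, no periodic BDF schedule with all orders at least four is A-stable.*

*Proof.* Suppose that the supremum is at most $K$ along a subsequence. By (1), $R_\nu$ is a combination of the starting values $e^{zt_j}$. Its coefficients are rational, bounded at infinity, and have denominator $\prod(1-\gamma_nz)$. Hence $R_\nu$ is bounded and analytic in the left half-plane, and
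$$R_\nu(z)\,e^{-s_\nu z}\prod_n\frac{1-\gamma_nz}{1+\gamma_nz}$$
is bounded and analytic in the right half-plane. By the Phragmén–Lindelöf principle, each is bounded by $K$ in its half-plane.

Let $z=x+i\xi$ with $x>0$ and $\xi\ne0$. For every $\gamma>0$ we have $|1-\gamma z|\ge|\xi|/|z|$, so
$$\Big|\frac{1+\gamma z}{1-\gamma z}\Big|^2=1+\frac{4\gamma x}{|1-\gamma z|^2}\le\exp\Big(4\gamma x\frac{|z|^2}{\xi^2}\Big).$$
Together with (3), this gives
$$|R_\nu(z)|\le K\exp\Big(s_\nu x+\frac{24}{25}\,Tx\,\frac{|z|^2}{\xi^2}\Big).\tag{6}$$

Thus the $R_\nu$ are locally bounded on $\mathbb C\setminus[0,\infty)$. By Vitali's theorem they converge there to $e^{Tz}$. Taking $\xi=10x$ in (6) yields $e^{Tx}\le Ke^{0.97Tx}$ for every $x>0$, which is false.

For the last statement, rescale a periodic schedule so that its starting nodes and $\nu$ periods fill $[0,1]$. If it were A-stable, the $R_\nu$ would be uniformly bounded on $\mathbb H$, and Lemma 1 would give their convergence. $\Box$

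The next theorem uses the sign of the local error, in the spirit of Theorem 3 of [1].

**Theorem 2.** *No periodic BDF schedule with all orders at least three is AN-stable.*

*Proof.* Suppose that one is. Take the last $\max k_n$ values as the state. Let $M(\mathbf z)$ be the matrix of one period with coefficients $\mathbf z\in\mathbb H^J$, and let $\mathbf 1$ be the state consisting of ones. All products of these matrices are uniformly bounded. Taking a supremum over products gives a norm in which every $M(\mathbf z)$ is a contraction. Normalize it so that $\|\mathbf 1\|=1$.

We have $M(0)\mathbf 1=\mathbf 1$. Put $g_j=\partial_jM(0)\mathbf 1$. This is the final state obtained from zero data when $f=1$ at step $j$ and $f=0$ at the other steps.

Let $v_\xi$ be the starting state with values $e^{i\xi t_j}$, and put $N_\xi=e^{-i\xi T}M(i\xi,\dots,i\xi)$. A formula of order three underestimates the derivative of $t^4/24$ by $\varepsilon_j=\omega_j(t_j)/24>0$. Put $\varepsilon_j=0$ for the steps of higher order. Then
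$$N_\xi v_\xi=v_\xi+\xi^4g(\xi),\qquad g(\xi)\to\sum_j\varepsilon_jg_j\quad(\xi\to0).$$

Choose a functional $\phi$ of norm one with $\phi(v_\xi)=\|v_\xi\|$. Set $n=\lceil\xi^{-2}\rceil$ and $\psi_\xi=\frac1n\sum_{l<n}\phi N_\xi^l$. Since
$$\phi(N_\xi^nv_\xi)=\|v_\xi\|+n\xi^4\psi_\xi(g(\xi))$$
and $N_\xi$ is a contraction, we get $\operatorname{Re}\psi_\xi(g(\xi))\le0$. Also
$$\|\psi_\xi N_\xi-\psi_\xi\|\le2/n,\qquad \psi_\xi(v_\xi)=\|v_\xi\|+O(n\xi^4).$$
A limit point $\psi$ as $\xi\to0$ therefore satisfies
$$\|\psi\|\le1,\qquad\psi(\mathbf 1)=1,\qquad\psi M(0)=\psi,\qquad\operatorname{Re}\sum_j\varepsilon_jW_j\le0,$$
where $W_j=\psi(g_j)$.

The function $\psi(M(\mathbf z)\mathbf 1)=1+\sum W_jz_j+\cdots$ has modulus at most one on $\mathbb H^J$. Hence every $W_j$ is real and nonnegative. It follows that $W_j=0$ at all steps of order three. The method solves $y'=1$ exactly, and applying $\psi$ to that solution gives $\sum W_j=T$.

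Now set $z_j=z$ at the steps of order at least four, and $z_j=0$ at the others. The rational function
$$G(z)=\psi(M(\mathbf z)\mathbf 1)\prod_{j:\,k_j\ge4}\frac{1-\gamma_jz}{1+\gamma_jz}$$
has modulus at most one in the right half-plane, and $G(0)=1$. Thus
$$G'(0)=T-2\sum_{j:\,k_j\ge4}\gamma_j\le0.$$
This contradicts (3). $\Box$

Theorem 2 is sharp, because BDF of order two with equal steps is G-stable and hence AN-stable [7, Section V.6].

### 4.2 A-Stable Schedules

**Theorem 3.** *There is an A-stable periodic BDF schedule in which every step has order three or four. The steps of order four can be made to cover an arbitrarily small fraction of the period.*

**Theorem 4.** *For every $k\ge4$ there is an A-stable periodic schedule in which every step has order $k$ and $S_{n+1}\subset S_n\cup\{n\}$.*

*Proof of both theorems.* We run the algorithm in Cases I and II respectively, and show that its schedules are A-stable for small $\delta$ and large $\nu$. Represent the last $k$ values by their interpolating polynomial, centered at the last node. Let $M_\nu(z)$ be the matrix of one period. By Lemma 2 and the continuity of (2), the joints can be chosen so that
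$$M_\nu\to M_\infty=ZX$$
locally uniformly on $\mathbb H$. Along a subsequence, the numerators and denominators as in (4) converge, and $M_\nu\to M_\infty$ also holds near $0$.

*The limit is stable.* The matrix $M_\infty$ has rank at most one. Its only possibly nonzero eigenvalue is $\rho(z)=R(z)\chi(\delta z)$, where $\chi(z)$ is the value obtained from $[1,0]$ after $n$ ordinary unit steps.

By (1), each group of $k$ consecutive BDF steps of order $k$ multiplies the size of the last $k$ values by $O(1/|z|)$ as $z\to\infty$. The input $[1,0]$ is $O(|z|^{k-1})$, so $\chi$ is bounded on $\mathbb H$. The function $\chi(z)\chi(-z)-1$ is even and is $O(z^{k+1})$. Thus $|\chi(i\xi)|\le1+C\xi^{2m}$ for all real $\xi$.

Choose $\xi_0$ so that $|R(i\xi)|\sup_{\mathbb H}|\chi|\le1/2$ for $|\xi|\ge\xi_0$. On $[-\xi_0,\xi_0]$, use Lemma 8 and take $\delta$ small. We obtain
$$|\rho(i\xi)|\le1-c'\min(1,\xi^{2m}),\qquad c'>0.\tag{7}$$
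By the maximum principle, $|\rho|<1$ on $\mathbb H\setminus\{0\}$. Fix this $\delta$.

*The convergence is uniform at infinity.* A period has at most $n+\ell+2k-2$ steps. For each fixed $\nu$, the decay just noted gives $M_\nu(z)=O(|z|^{-n/k})$. Since $n/k=\ell+2k$, the numerators of $M_\nu$ have degree at most $n-2$. Their coefficients are bounded in $\nu$.

Each step of $Z$ has $\gamma_j\ge\delta/k$, and every other factor of the denominator has modulus at least one on $\mathbb H$. Hence
$$\|M_\nu(z)\|\le C(1+|z|)^{-2}\qquad(z\in\mathbb H),$$
with $C$ independent of $\nu$. Therefore $M_\nu\to M_\infty$ uniformly on the compact set $\mathbb H\cup\{\infty\}$.

*Stability survives near the origin.* Choose a small disc $|z|\le2a$ on which $M_\nu\to M_\infty$ uniformly and $|\rho|\ge3/4$. For large $\nu$, the matrix $M_\nu$ has there a simple analytic eigenvalue $\lambda_\nu$, which tends uniformly to $\rho$. Its other eigenvalues have modulus below $1/4$.

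Let $T_\nu$ be the length of the period, and let $v(z)$ interpolate $e^{zt}$ at the starting nodes. Every step has order at least $r$, so
$$M_\nu v=e^{T_\nu z}v+O(z^{r+1}).$$
In particular, $v(0)$ is an eigenvector for $\lambda_\nu(0)=1$. Applying the spectral projection gives $\lambda_\nu(z)=e^{T_\nu z}+O(z^{r+1})$.

The even function $\lambda_\nu(z)\lambda_\nu(-z)-1$ is therefore divisible by $z^{2m}$. By Cauchy's formula, the quotient converges uniformly on $|z|\le a$ to the corresponding quotient for $\rho$. Since $\lambda_\nu$ is real on the real axis, (7) gives $|\lambda_\nu(i\xi)|\le1$ for $|\xi|\le a$ and large $\nu$.

*Conclusion.* Fix a large $\nu$. On the part of $\mathbb H\cup\{\infty\}$ where $|z|\ge a$, the spectral radius of $M_\nu$ is below one. By compactness, its powers are uniformly bounded there.

On the remaining half-disc, the maximum principle gives $|\lambda_\nu|\le1$. The spectral decomposition then bounds the powers there too. The steps within one period are uniformly bounded by (1), so the schedule is A-stable.

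In Case I, the block from Lemma 7 has duration one and consists of steps of order three. The other steps have total length tending to $n\delta$, which is as small as we like. $\Box$

By Lemma 1, these schedules converge with orders three and $k$ for smooth solutions of linear equations with a maximal dissipative operator. The error constant does not depend on the operator. This covers undamped wave and Schrödinger equations.

### 4.3 Limitations

Theorems 3 and 4 are existence theorems. Their grids contain steps of vastly different lengths, and we have not estimated the period or the stability constant. We do not propose them as practical integrators.

Theorems 1 and 3 show that three is the greatest possible minimum order of an A-stable periodic BDF schedule. They do not decide whether a schedule of order three alone can be A-stable. For such a schedule we have excluded only AN-stability.

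## The Bibliography

1. G. Bard and A. Basyrov. "Error Bounds on Derivatives during Simulations." arXiv preprint, December 2012.
2. M. Ben-Or and R. Cleve. "Computing Algebraic Formulas Using a Constant Number of Registers." *SIAM J. Comput.* 21 (1992), 54–58.
3. P. Borwein and T. Erdélyi. "Sharp Extensions of Bernstein's Inequality to Rational Spaces." *Mathematika* 43 (1996), 413–423.
4. K. Bringmann, C. Ikenmeyer and J. Zuiddam. "On Algebraic Branching Programs of Small Width." *J. ACM* 65 (2018).
5. M. Calvo, T. Grande and R. D. Grigorieff. "On the Zero Stability of the Variable Order Variable Stepsize BDF-Formulas." *Numer. Math.* 57 (1990), 39–50.
6. G. Dahlquist. "A Special Stability Problem for Linear Multistep Methods." *BIT* 3 (1963), 27–43.
7. E. Hairer and G. Wanner. *Solving Ordinary Differential Equations II.* Second edition, Springer, 1996.
8. R. Jeltsch and O. Nevanlinna. "Stability and Accuracy of Time Discretizations for Initial Value Problems." *Numer. Math.* 40 (1982), 245–296.
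9. T. Jensen, L. Lóczi and D. I. Ketcheson. "Optimized Linear Multistep Methods for Stiff Problems." arXiv:2610.22685.
10. Z. Li and H.-L. Liao. "Stability of Variable-Step BDF2 and BDF3 Methods." arXiv:2201.00527.
11. F. R. Loscalzo and T. D. Talbot. "Spline Function Approximations for Solutions of Ordinary Differential Equations." *SIAM J. Numer. Anal.* 4 (1967), 433–445.
12. G. Söderlind, I. Fekete and I. Faragó. "On the Zero-Stability of Multistep Methods on Smooth Nonuniform Grids." arXiv:1804.04553.
13. P. Tischer and R. Sacks-Davis. "A New Class of Cyclic Multistep Formulae for Stiff Systems." *SIAM J. Sci. Stat. Comput.* 4 (1983), 733–747.

## Appendix A: Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Suppose that a step of length $h$ has ended at $t$, and that the next step is ordinary, of length $h'$. The current polynomial matches the values on the next stencil, so (2) applies to it. Its defect vanishes at $t$, and hence $d(t+h')=O(h')$. Also
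$$\omega'(t+h')\ge\omega'(t)\ge h^{k-1}.$$
The polynomial therefore changes by $O(h'/h^{k-1})$. In a joint this is $O(\eta)$ at every step, locally uniformly in $z\in\mathbb H$ and uniformly for starting nodes near $0$. The last $k$ nodes merge, so their interpolant tends to the Taylor polynomial.

Now let $X_1$ and $X_2$ be attainable, with the range of $X_1$ in the domain of $X_2$. Fix a block $\widetilde X_2$ approximating $X_2$. It is defined on all jets and depends continuously on its starting nodes. Precede it by blocks approximating $X_1$ and by sufficiently short joints. This attains $\widetilde X_2X_1$. Finally, let $\widetilde X_2$ tend to $X_2$. $\Box$

*Proof of Lemma 3.* In the $\nu$th approximation, let $t$ be the last node, $d_\nu$ the current defect, and $\omega_\nu$ the next node polynomial. For a step of length $h$, the coefficient in (2) is
$$\frac{d_\nu(t+h)}h\cdot\frac h{\omega_\nu'(t+h)}\cdot\frac1{1-\gamma z},\qquad 0<\gamma\le h.$$
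Since $d_\nu(t)=0$, the first factor tends to $d'(T)$ whenever $\nu\to\infty$ and $h\to0$. The last factor tends to one.

For fixed $\nu$, the middle factor is continuous in $h\ge0$ and vanishes at $0$, because $t$ is a simple root of $\omega_\nu$. This proves (a).

For fixed $h>0$, the middle factor tends to $h/\Omega_\mu'(T+h)$ as $\nu\to\infty$. Under the assumptions of (b), this limit exceeds $s$ for all small $h$. When $s>0$, the intermediate value theorem gives $h_\nu\to0$ for which the middle factor equals $s$. When $s=0$, use (a). This proves (b).

For (c), first let $\nu\to\infty$ with $h$ fixed, then let $h\to0$, and take a diagonal sequence. The new defect is $d-c(\Omega_\mu'-z\Omega_\mu)$. By the choice of $c$, it vanishes to order at least $\mu$. $\Box$

## Appendix B: Proof of Lemma 4

At any value of $\mu$ for which no move is named, we use move (a). We write $2\times2$ matrices in the coordinates $[y,u]$.

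**One step.** An ordinary step of length $H$ takes the jet $p=\sum p_jt^j$, with defect $d=\sum d_jt^j$, to the polynomial $p+\alpha t^k$. Here
$$\alpha=-\frac{w\,d(H)}{kH^{k-1}},\qquad w=\frac1{1-Hz/k}.$$
Evaluating this polynomial and the derivative of its defect at $H$ gives
$$y^+=w\sum_j\Big(1-\frac jk\Big)p_jH^j,\qquad e_1^+=\sum_j(j-k+w)\,d_jH^{j-1}.\tag{8}$$

Let $K_H$ be this step followed by move (c) at $\mu=2,\dots,k-2$, where $\Omega_\mu=t^{k-\mu}(t-H)^\mu$. The final defect vanishes to order $k-2$, so the output is a special jet $[y^+,u^+]$.

All the corrections to $p$ are divisible by $t^2$. Hence, for $z=0$ and a regular input, the final polynomial has derivative $Ct(t-H)^{k-2}$ for some constant $C$. Its integral over $[0,H]$ is $y^+-y$, and $u^+=CH/(k-1)$. It follows that
$$u^+=(-1)^k\sum_{j=2}^{k-1}(k-j)\,p_jH^{j-k+1}\qquad(z=0).\tag{9}$$

**Constant multipliers.** Take a unit step, then move (b) at $\mu=k-1$ with parameter $s\ge0$, and then $K_1$. On special jets this gives a matrix $X(z)$. By (5), $X_{11}(0)=1$ and $X_{21}=O(z^{k+1})$.

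To find $X_{22}(0)$, use the input $t^{k-1}$ and put $x=t-1$. After the first step, the derivative of the polynomial is $-(k-1)x(1+x)^{k-2}$. Thus its coefficients of $x^2,\dots,x^{k-1}$ are negative. The move adds $s(k-1)x^{k-1}$ to the jet. By (9),
$$X_{22}(0)=(-1)^k\big(s(k-1)-c_0\big),\qquad c_0>0.$$
These numbers fill a half-line that contains a neighborhood of $0$.

Multiplying all steps by $\varepsilon$ changes $X(z)$ to $D(\varepsilon^{1-k})X(\varepsilon z)D(\varepsilon^{k-1})$. This tends to $D(X_{22}(0))$ as $\varepsilon\to0$. Every real number is a product of two numbers from the half-line. Hence $D(c)$ is attainable for every real $c$, with duration zero and with cost independent of $c$.

Consequently, if a $2\times2$ matrix $X(z)$ is attainable with duration $T$, then so is $D(c)X(\varepsilon z)D(c')$, with duration $\varepsilon T$. Its cost does not depend on $c$, $c'$ or $\varepsilon$.

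**Proof of (i).** By (8), $D(0)K_H$ tends to the reset as $H\to0$.

**Proof of (iv).** A regular jet can be written as $[y,0]+\sum_{j\ge2}u_jt^j$, with $e_1=2u_2$. By scaling, (5) and (9), the second coordinate of its image under $K_H$ is
$$O(H^2)\,y+\sum_{j\ge2}\big((-1)^k(k-j)+O(H)\big)H^{j-k+1}u_j.$$
Multiply this coordinate by a suitable constant times $H^{k-3}$, and let $H\to0$. We find that
$$p\mapsto[y,e_1]\tag{10}$$
is attainable on regular jets, with duration zero.

Now follow the given block by move (b) at $\mu=k-1$. This subtracts $s\,e_1t^{k-1}$ from the output, where $s\ge0$ is arbitrary. Then take an ordinary step of small length $H$, with $s$ chosen so that
$$s(k-1)H^{k-3}=k-2-(k-3)\sigma H.$$
By (8), $y^+=y+O(H)$ and
$$\begin{aligned}
e_1^+&=\Big(2-k+\frac{Hz}k\Big)e_1+(3-k)He_2+\big(k-2-(k-3)\sigma H\big)\Big(1-\frac{Hz}k\Big)e_1+O(H^2)\\
&=-(k-3)H\Big(e_2+\Big(\frac zk+\sigma\Big)e_1\Big)+O(H^2).
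\end{aligned}$$
Apply (10), divide the second coordinate by $-(k-3)H$, and let $H\to0$. This proves (iv), with a cost independent of $\sigma$. Because $k-1>2$, the argument also works if the block is first followed by move (b) at $\mu=2$.

**Proof of (ii).** Let $B(z)$ be a unit step followed by (10) and $D(-1/(k-1))$. Put
$$a(z)=k(k-1)-2(k-1)z+z^2.$$
By (8), with $H=1$,
$$B_{11}=1+z+O(z^2),\qquad B_{12}=\frac wk,\qquad B_{21}=\frac{wz^{k+1}}{(k-1)\,k!},\qquad B_{22}=\frac{w\,a(z)}{k(k-1)}=1-\frac zk+O(z^2).$$

Consider $D(\beta)B(\varepsilon z)D(1/\beta)$ as $\varepsilon\to0$. A constant $\beta$ gives $U(c)$ for any $c\ne0$. Taking $\beta$ proportional to $\varepsilon^{-k-1}$ gives $L(cz^{k+1})$.

Let $B_\varepsilon$ be the matrix with $\beta=\varepsilon^{-5/2}$. Both of its off-diagonal entries are $o(\varepsilon^2)$, because $k\ge4$. Direct multiplication gives
$$L(P/\varepsilon)\,B_\varepsilon\,L(-P/\varepsilon)\to L\big((1+\tfrac1k)zP\big),\qquad U(-P/\varepsilon)\,B_\varepsilon\,U(P/\varepsilon)\to U\big((1+\tfrac1k)zP\big).$$
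By induction on $j$, the maps $U(cz^j)$ and $L(cz^{k+1+j})$ are attainable with duration zero and with cost independent of $c$. Their products give (ii).

**Proof of (iii).** Take a unit step, then move (b) at $\mu=2$ with $0\le s<1/2$, and then apply (iv). Call the resulting matrix $Q(z)$. Its first row is that of $B$.

Let $e_1,e_2$ denote the defect coefficients before the move, and put $x=t-1$. The defect of $\Omega_2$ is $2x+(3k-6-z)x^2+\cdots$. The move therefore replaces these coefficients by
$$(1-2s)e_1\qquad\text{and}\qquad e_2-s(3k-6-z)e_1.$$
Hence the second output coordinate is
$$e_2+(z/k+\tau z+\sigma')e_1,\qquad\tau=s(1-2/k).$$
Here $\sigma'$ is an arbitrary real number, and $\tau$ is any sufficiently small nonnegative number. For bounded parameters, $Q_{21}=O(z^{k+1})$ uniformly.

For the input $[0,1]$, the defect after the first step is
$$t^{k-2}(1-t)(k-1+\alpha zt),\qquad\alpha=-\frac{k-1-z}{k-z}.$$
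Thus $e_1=-a(z)/(k-z)$, and
$$\frac{e_2}{e_1}=k-2-\frac{z(k-1-z)}{a(z)}=k-2-\frac zk-\kappa z^2+O(z^3),\qquad\kappa=\frac{k-2}{k^2(k-1)}>0.$$

Given $b_1\ge0$ and a real $b_0$, choose $\tau=\kappa b_1\varepsilon$ and $\sigma'=2-k-\kappa b_0\varepsilon^2$. Then
$$D(\varepsilon^{-3})\,Q(\varepsilon z)\,D(\varepsilon)\to D\big((k-1)\kappa\,(z^2-b_1z+b_0)\big).$$
So $D(z^2-b_1z+b_0)$ is attainable, with duration zero and with cost independent of $b_0$ and $b_1$.

Put $b_0=cb_1$, divide the multiplier by $-b_1$, and let $b_1\to\infty$. This gives $D(z-c)$ for every real $c$. Every admissible polynomial is a product of a constant and factors of these two kinds. $\Box$

## Appendix C: Proof of Lemma 5

We may assume that $n=\deg Y\ge1$. Let $\mathcal A=\mathbb R[z]/(Y)$, and let $\mathcal G$ be its group of units. The admissible polynomials coprime to $Y$ represent a subsemigroup $\mathcal S$ of $\mathcal G$. We must show that $\mathcal S=\mathcal G$.

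The polynomials of degree $n-1$ that have simple real roots and are coprime to $Y$ form a nonempty open subset of $\mathcal A$. Thus $\mathcal S$ has interior points.

We claim that the closure of $\mathcal S$ in $\mathcal G$ contains $\exp(cz^j)$ for all real $c$ and all $j\ge0$. This is clear for $j=0$. Assume it for all exponents below $j$. Let $F$ be admissible, with $F(0)=1$ and $\log F=\sum a_lz^l$. For small $\varepsilon>0$, the closure contains
$$F(\varepsilon z)\exp\Big(-\sum_{l<j}a_l\varepsilon^lz^l\Big)=\exp\big(a_j\varepsilon^jz^j+O(\varepsilon^{j+1})\big).$$
Raising this to the power $\lfloor c\varepsilon^{-j}\rfloor$ and letting $\varepsilon\to0$ gives $\exp(ca_jz^j)$ for every $c>0$.

Both signs of $a_j$ occur. For $F=1-z$ we have $a_j=-1/j$. For a positive value, use $F=1+z$ when $j=1$. When $j\ge2$, use $F=1-2z\cos(\pi/j)+z^2$, which is admissible and has $a_j=2/j$. This proves the claim.

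The algebra $\mathcal A$ is a product of local algebras with residue field $\mathbb R$ or $\mathbb C$. Hence $\exp\mathcal A$ consists of all units that are positive at the real roots of $Y$. Constants and real linear factors supply every other pattern of signs. Therefore $\mathcal S$ is dense in $\mathcal G$.

For any $g\in\mathcal G$, the open set $g\,(\operatorname{int}\mathcal S)^{-1}$ now meets $\mathcal S$. Thus $g$ is a product of two elements of $\mathcal S$. $\Box$

## Appendix D: Proof of Lemma 7

It suffices to construct blocks of any duration $T$ with $N\gamma/T\to\theta$, and then to rescale them.

**Case I.** Take $N+2$ unit steps of order three. From the input $[1,0]$ we obtain
$$y_1=\frac{6+4z+z^2}{6-2z},\qquad y_2=\frac{6+7z+3z^2}{(3-z)(2-z)},\qquad y_3=\frac{132+214z+130z^2+9z^3}{2(3-z)(2-z)(11-6z)}.$$
The later values satisfy
$$(11-6z)y_n=18y_{n-1}-9y_{n-2}+2y_{n-3}.$$
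Thus $y_{N+2}$ has a pole of order $N$ at $11/6$, and $N\gamma/T\to6/11$.

If $y=e_1=e_2=0$ at some point $z_0$, then the final cubic polynomial vanishes there. Let $d_n$ be the defect of $p_n$. For $n\ge2$ the step can be reversed:
$$p_{n-1}=p_n-\frac{d_n(t_{n-1})}{\omega_n'(t_{n-1})}\,\omega_n.$$
This map has no poles in $z$. So $p_1$ would vanish at $z_0$, contrary to $p_1(0)=1$.

It remains to check the order of vanishing at $z=0$. The polynomial $p_n$ equals $\sum_{j\le3}(zt)^j/j!+O(z^4)$. Hence $\Delta_n=\lim_{z\to0}d_n/z^4$ is a cubic with leading coefficient $-1/6$ that vanishes at $t_n$.

Suppose that both $e_1$ and $e_2$ are $O(z^5)$ after step $n\ge2$. Then $\Delta_n=-x^3/6$, where $x=t-t_n$. By (2),
$$\Delta_{n+1}=-\frac{x^3}6+\frac{3x^2+6x+2}{66}.$$
Its derivative at $x=1$ is not zero. Therefore, of any two consecutive values of $N$, at least one gives a good block.

**Case II.** Keep $k-1$ of the starting nodes throughout, and always discard the most recent index of the previous stencil. Then $\omega_n(t)=t^{k-1}(t-t_{n-1})$. Choose $t_1,\dots,t_N$ successively so that
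$$\frac1{t_n-t_{n-1}}+\frac{k-1}{t_n}=1.$$
Every $\gamma_n$ equals one. The steps exceed one, so $t_n\to\infty$, and therefore the steps tend to one. Hence $N/T\to1$, where $T=t_N$.

By (8), $y_1$ has a simple pole at $z=1$, because its numerator has positive coefficients. For $n\ge2$, the quantity $(1-z)y_n$ is $b_ny_{n-1}$ plus a polynomial in $z$. Here $b_n\ne0$, because the Lagrange polynomial for $t_{n-1}$ is a nonzero multiple of $t^{k-1}(t-t_n)$, whose derivative does not vanish at $t_n$. Thus $y_N$ has a pole of order $N$ at $1$.

Finally, suppose that $y=e_1=e_2=0$ at some $z\ne1$. Then the defect of $p_N$ is divisible by $(t-T)^3$. It is also divisible by $t^{k-2}$, since $p_N$ agrees with $e^{zt}$ modulo $t^{k-1}$. Its degree is at most $k$, so it is zero. Hence $p_N'=zp_N$, which is incompatible with $p_N(0)=1$ and $p_N(T)=0$. The block is good. $\Box$

## Appendix E: Proof of Lemma 8

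Introduce the variables $b$ and $s$ by
$$b=\frac{1+\gamma z}{1-\gamma z}=e^{2\gamma s},\qquad z=\frac{\tanh\gamma s}{\gamma}.$$
A real polynomial in $b$ of degree at most $N$ has the required form $P/(1-\gamma z)^N$. The imaginary $z$-axis, together with $\infty$, corresponds to $s=i\eta$ with $|\eta|\le\pi/(2\gamma)$.

Let $j=\lfloor1/(2\gamma)\rfloor$. Then $j/N\to1/(2\theta)$, which lies strictly between $0$ and $1$. This is where we use $\theta>1/2$. Choose $\beta>0$ with
$$3m\beta<\min\Big(\frac1{2\theta},\,1-\frac1{2\theta}\Big),$$
and choose even integers $n$ with $n/N\to\beta$.

First, take the Fejér kernel
$$\Phi=\frac1{n^2}\Big(\sum_{l=0}^{n-1}b^l\Big)\Big(\sum_{l=0}^{n-1}b^{-l}\Big)=\Big(\frac{\sin n\gamma\eta}{n\sin\gamma\eta}\Big)^2.$$
As an analytic function of $\eta$, it tends locally uniformly to $\big(\sin(\theta\beta\eta)/(\theta\beta\eta)\big)^2$. On the real interval in question, $0\le\Phi\le(\pi/(2n\gamma\eta))^2$. Hence there is a $c_1>0$, independent of large $N$, such that
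$$0\le\Phi\le1-c_1\min(1,\eta^2).\tag{11}$$

Second, choose real numbers $a_l$ so that
$$\Psi=\sum_{l=1}^{2m-1}a_l(b^n-1)^l\qquad\text{satisfies}\qquad b^j(1+\Psi)=e^z+O(z^{2m}).$$
Near $s=0$, the function $e^zb^{-j}$ tends uniformly to one, and the local coordinate $b^n-1$ tends to $e^{2\theta\beta s}-1$. So the $a_l$ exist and tend to zero. Thus $\Psi\to0$ locally uniformly in $s$, and uniformly for imaginary $s$.

The entire function $(1+\Psi(s))(1+\Psi(-s))-1$ is divisible by $s^{2m}$. Cauchy's estimate now gives, for $s=i\eta$,
$$|1+\Psi|\le1+o(1)\min(1,\eta^{2m}).\tag{12}$$

Finally, set
$$R=b^j\,(1+\Psi)\,\big(1-(1-\Phi)^m\big).$$
The powers of $b$ that occur lie between $j-mn$ and $j+3mn$, and hence between $0$ and $N$ for large $N$.

Since $1-\Phi=O(z^2)$, we have $R=e^z+O(z^{2m})$. At $z=\infty$ we have $b=-1$ and $\Phi=0$, so $R(\infty)=0$. By (11) and (12), for large $N$,
$$|R|\le1-\tfrac12c_1^m\min(1,\eta^{2m})$$
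on the imaginary axis. For fixed $N$ and $z=i\xi$, the quantities $\min(1,|\eta|)$ and $\min(1,|\xi|)$ are comparable. This gives the stated bound. $\Box$
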